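# A ZERO–ONE LAW FOR GEODESIC PCA ON COMPACT ANALYTIC MANIFOLDS MODULO ISOMETRIC LIE GROUP ACTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Geodesic principal component analysis describes a distribution on a quotient $Q=M/G$ by its best fitting generalized geodesics. We determine when this is a well-posed statistical problem, for a compact connected real-analytic Riemannian manifold $M$, a compact Lie group $G$ of isometries, and $\dim Q\ge2$. The results hold for almost every distribution, that is, with probability one after an arbitrarily small random contamination, of full support, of any given distribution. If all generalized geodesics are closed, the first geodesic principal component (GPC) is unique, its sample version is $\sqrt n$-asymptotically normal, and the bootstrap is consistent. If a single generalized geodesic is not closed, then there is no first GPC, or there are uncountably many, or the closure of each has positive two-dimensional Hausdorff measure. Kendall's shape spaces, including the singular ones, belong to the first class. For almost every distribution on them, all GPCs and the principal component mean are unique and avoid the singular shapes. Together with the variances obtained by residuals and by projection, their sample versions are jointly asymptotically normal and can be bootstrapped.

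*Key words and phrases:* Bootstrap, central limit theorem, closed geodesics, orbit spaces, prevalence, principal component analysis, semiconcavity, shape analysis.

## 1. Introduction

In this paper we ask on which curved spaces a distribution has a meaningful best fitting geodesic, and whether that geodesic can be estimated with the usual accuracy. Both questions turn out to be governed by one property of the geodesic flow. We begin with the background and with what is known.

**Geodesic PCA.** Following Huckemann and Ziezold (2006), Huckemann, Hotz and Munk (2010), henceforth HHM, developed *geodesic principal component analysis* (GPCA) for quotients of Riemannian manifolds by isometric group actions. The first *geodesic principal component* (GPC) minimizes the expected squared distance to the data. The second does so among the geodesics crossing the first orthogonally. The best crossing point is the *principal component mean* (PM), and all further components pass through it.

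**Three Problems.** The discussion of HHM left three basic problems. First, Bhattacharya (2010) asked for the asymptotic distribution of the sample GPCs and their variances, to which the rejoinder added the bootstrap. Second, the rejoinder asked when the GPCs and the PM are unique. Third, it observed that geodesics on a flat torus are typically dense, so that a general space need not have one-dimensional descriptors at all. The last difficulty has motivated changing the geometry of the data space, as in Eltzner, Huckemann and Mardia (2018).

**Previous Work.** Huckemann (2011) proved a central limit theorem for the first GPC of planar shapes. It assumes that the GPC is unique and that all data are within distance $\pi/4$ of it, and it gives asymptotic normality of the estimator if a Hessian is invertible. Huckemann and Eltzner (2018) treated nested descriptors, among them the mean on a first GPC in Kendall's spaces, assuming uniqueness and almost sure twice differentiability. Such hypotheses are hard to verify, since for three-dimensional shapes geodesics oscillate and the distance to them is not smooth.

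More is known for means. There the Hessian can degenerate (Eltzner and Huckemann (2019)) and the objective function can be nowhere smooth (Lytchak and Huckemann (2025)). Genericity questions are studied by Groisser, Jung and Schwartzman (2023) and Huckemann and Lytchak (2026). We know of no earlier limit theorem for the higher GPCs or the PM, and of no characterization of the spaces on which GPCA works.

**A Zero–One Law.** We answer the three questions for *almost every* distribution, in the sense of Definition 2.2. On quotients of compact analytic manifolds, of dimension at least two, there are only two possibilities (Theorem 3.2).

1. All generalized geodesics are closed. Then almost every distribution has a unique first GPC, with a central limit theorem and a consistent bootstrap.
2. Some generalized geodesic is not closed. Then almost no distribution has a first GPC that is both unique and curve-like, meaning that its closure has zero area.

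The failure on the flat torus is therefore the rule, and no analytic metric on a torus or a product of spheres repairs it. For Kendall's shape spaces we obtain, again for almost every distribution, the joint asymptotics of all GPCs, the PM, and the variances by residuals and by projection (Theorem 7.1). Uniqueness and non-degeneracy are conclusions here, and neither a density nor concentration is assumed.

**Methods.** Several ingredients are borrowed. Our notion of "almost every" is a form of prevalence (Hunt, Sauer and Yorke (1992)). Semiconcavity is used for means by Lytchak and Huckemann (2025). Moving a minimizer to a point of twice differentiability is an idea of Jensen (1988), and generic non-degeneracy by Sard's theorem appears in Spingarn and Rockafellar (1979). Convexity is used to linearize estimating equations as in Niemiro (1992). The main new points are the treatment of non-closed geodesics, for which the objective function need not even be continuous, and an induction that carries genericity through a sequence of non-smooth constrained minimizations.

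Section 2 collects preliminaries and Section 3 states the general results. Section 4 proves the negative half of the law, and Sections 5 and 6 prove the positive half. Section 7 treats Kendall's shape spaces.

## 2. The Geodesic Flow, Contamination and Semiconcave Losses

Throughout, $M$ is a compact connected smooth Riemannian manifold without boundary, $G$ is a compact Lie group acting isometrically, and $Q=M/G$ has dimension $d\ge2$ and metric $d_Q$. We write $H_pM$ for the horizontal space and $I_p$ for the isotropy group at $p$. The principal orbits form an open, dense and connected Riemannian manifold $Q^*\subset Q$, whose points are called *regular*. We use two consequences of the Slice Theorem, cf. Bredon (1972) and HHM, Lemma A.2.

* **(S1)** For short $v,w\in H_pM$ we have $[\exp v]=[\exp w]$ if and only if $w\in I_pv$, and $I_{\exp v}$ is the stabilizer of $v$ in $I_p$. The point $[p]$ is regular if and only if $I_p$ acts trivially on $H_pM$.
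* **(S2)** Along a horizontal geodesic the isotropy group is constant, apart from isolated *exceptional* times at which it is larger.

### 2.1. The geodesic flow of the quotient

Let $Z$ be the compact space of horizontal unit vectors modulo $G$. The geodesic flow of $M$ induces a continuous flow $\varphi_t$ on $Z$, cf. Lytchak and Thorbergsson (2010). Each $z\in Z$ defines a *generalized geodesic* $\delta_z:\mathbb R\to Q$, and by (S1) the germ of $\delta_z$ determines $z$. We simply say geodesic, and identify geodesics that differ by $t\mapsto\pm t+t_0$. A geodesic is *closed* if $z$ is periodic. We call $z$ *recurrent* if $\varphi_{t_k}z\to z$ for some $t_k\to+\infty$. (HHM use this word for closed geodesics.)

Let $SQ^*$ be the unit tangent bundle of $Q^*$. The open set $Z^*=\bigcup_t\varphi_t(SQ^*)$ becomes a connected manifold of dimension $2d-1$ when charts of $SQ^*$ are transported by the flow. The manifold and the flow are analytic if $M$ is. The flow preserves the canonical contact form $\alpha$, which equals one on its generator, and hence it preserves the Liouville measure. By (S1), a dense set of unit vectors in each $H_pM$ belongs to $Z^*$.

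**Lemma 2.1.**

(a) *Every $z\in Z$ can be joined to a recurrent point by a path in any given neighborhood of $z$.*

(b) *If $M$ is analytic, then either the periodic points form a null set in $Z^*$, or $\varphi_T=\mathrm{id}$ on $Z$ for some $T>0$.*

(c) *If $\varphi_T=\mathrm{id}$ with $T>0$ minimal, then the action of $O(2)$ generated by the flow and by $z\mapsto-z$ is free on an open subset of $Z^*$ of full measure.*

**Proof.** (a) The space $Q$ is a Lipschitz image of a ball in $H_pM\cong\mathbb R^d$, for $[p]$ regular, so $Q^*$ has finite volume. By (S2), $Z^*\setminus SQ^*$ is null. Poincaré's recurrence theorem shows that recurrent points are dense in $Z^*$. Move $z$ into $Z^*$ within the unit sphere of its horizontal space, and then move within $Z^*$.

(b) The analytic set $\{(z,t)\in Z^*\times(0,\infty):\varphi_tz=z\}$ is a countable union of connected submanifolds. Differentiating $\varphi_tz=z$ along a curve in one of them and applying $\alpha$ gives $\dot t=0$. So only countably many periods $T$ occur. For each of them the fixed set of $\varphi_T$ is analytic, hence null or all of $Z^*$. Finally, $Z^*$ is dense in $Z$.

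(c) The fixed set of $\varphi_{T/k}$, $k\ge2$, is a union of submanifolds of positive codimension. The fixed set of $z\mapsto-z$ is a submanifold on which $\alpha$ vanishes. It has dimension at most $d-1$, so its flow-out is null. The action is free on the complement of these sets, which is open because $O(2)$ is compact. $\square$

In case (c) we write $\Gamma^*$ for the manifold of free orbits. It is a space of geodesics of dimension $2d-2$.

### 2.2. Almost every distribution

A *probe* is a summable sequence of numbers $\varepsilon_i>0$ together with probability measures $\nu_i$ on $Q$ such that every non-empty open set contains the support of some $\nu_i$. Given a distribution $P$, put

$$P_a=P+\sum_{i\ge1}a_i\nu_i,\qquad a\in\prod_i[0,\varepsilon_i].$$

The weights $a_i$ are taken independent and uniformly distributed.

**Definition 2.2.** A property holds for *almost every distribution* if, for every $P$ and every probe, it holds for $P_a/P_a(Q)$ for almost every $a$.

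Such a property holds on a set that is dense in total variation, and countably many such properties hold simultaneously. The $\nu_i$ may be point masses or may have smooth densities. Note that $P_a$ almost surely has full support.

We write $Pf=\int f\,dP$, and we omit the normalization when only minimizers matter. For a finite index set $I$ we split $a=(b,c)$ with $b=(a_i)_{i\in I}$. Null sets are taken to be Borel. The exceptional sets of weights below are then projections of Borel sets, hence universally measurable, and Fubini's theorem applies to them. We often use the following fact.

* **(W)** If $D$ continuous functions are linearly independent on an open set $U\subset Q$, then their integrals against suitable $\nu_{i_1},\dots,\nu_{i_D}$ supported in $U$ form an invertible matrix.

Indeed, this is true for evaluation at $D$ suitable points, and the $\nu_i$ can be chosen with supports close to those points.

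### 2.3. Semiconcave losses

A continuous function $f(x,u)$, with $x\in Q$ and $u$ in a manifold, is a *loss* if locally in charts there is an $L$ such that, for all $x$, $f(x,\cdot)$ is $L$-Lipschitz and $f(x,\cdot)-L|\cdot|^2$ is concave. The squared distance of $M$ has these two properties. They survive composition with compact families of smooth maps, and they survive infima. Hence

$$\rho_r(x,z)=\inf_{|t|\le r}d_Q(x,\delta_z(t))^2$$

is a loss on $SQ^*$ for $r<\infty$. We write $\rho=\rho_\infty$, and also $\rho(x,\delta_z)$ for $\rho(x,z)$. Two standard facts on concave functions are needed.

* **(C1)** If $f$ is a loss, then $Pf$ is differentiable at each local minimum. Wherever $Pf$ is differentiable, so is $f(x,\cdot)$ for $P$-almost all $x$, and $\nabla Pf=P\nabla f$ (Lytchak and Huckemann (2025, Section 2)).
* **(C2)** Given $L$, a symmetric matrix $H$ and $\eta>0$, there are $\kappa>0$ and a finite set $Y\subset\{|y|<2\}$ with the following property. If $g-L|\cdot|^2$ is concave on $\{|y|<2\}$ and $|g(y)-\frac12\langle Hy,y\rangle|\le\kappa$ on $Y$, then every supergradient of $g$ at a point $|y|\le1$ is within $\eta$ of $Hy$.

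Fact (C2) follows by contradiction from Rockafellar (1970, Theorems 10.8 and 24.5).

**Lemma 2.3.** *Fix a loss $f$, a distribution $P$ and a probe. For almost every $u$, the function $P_af$ has a second order Taylor expansion at $u$ for all $a$ simultaneously. Its supergradients at $u+h$ then equal $\nabla P_af(u)+\nabla^2P_af(u)h+o(|h|)$.*

We call these $u$ *Taylor points*.

**Proof.** We may assume that all $f(x,\cdot)$ are concave. Put $R_n=\sum_{i>n}\varepsilon_i\nu_i$. By Alexandrov's theorem (Evans and Gariepy (1992, Section 6.4)), $Pf$, all $\nu_if$ and all $R_nf$ have second order expansions at almost every $u$.

The functions $-\operatorname{tr}\nabla^2R_nf\ge0$ decrease with $n$. Their integrals over a compact set are bounded by the mass of the measure $-\Delta R_nf$ on that set, hence by a constant times $R_n(Q)$. So $\nabla^2R_nf(u)\to0$ for almost every $u$. At such $u$, the first order Taylor remainder of $\sum_{i>n}a_i\nu_if$ lies between that of $R_nf$ and zero. Letting $n\to\infty$ gives the expansion. For the last assertion, apply (C2) to the rescaled remainders. $\square$

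The next lemma is in essence due to Jensen (1988).

**Lemma 2.4.** *Let $F$ be semiconcave and $g_1,\dots,g_D$ smooth near a closed Euclidean ball. Let $Y$ be the set of points of a smaller concentric ball that minimize $F+\sum b_ig_i$ over the larger ball, for some $b$ in a fixed bounded set. Then $\nabla F$ exists and is Lipschitz on $Y$.*

**Proof.** At $y\in Y$, the function $F$ is touched from below by a function with uniformly bounded second derivatives. With semiconcavity this gives
$$F(w)=F(y)+\langle\nabla F(y),w-y\rangle+O(|w-y|^2)$$
uniformly in $y\in Y$. For nearby $y,y'\in Y$ and $|h|=|y-y'|$, compare the two expansions at $w=y'$ and at $w=y'+h$. This yields $\langle\nabla F(y)-\nabla F(y'),h\rangle=O(|h|^2)$. $\square$

## 3. The Zero–One Law

We use Definition 3.1 of HHM. A *first GPC* $\delta_1$ of $P$ minimizes $P\rho(\cdot,\delta)$ over all geodesics. A *second GPC* $\delta_2$ minimizes it over the geodesics that meet $\delta_1$ and are orthogonal to it at all common points. A *PM* minimizes $Pd_Q(\cdot,q)^2$ over $q\in\delta_1\cap\delta_2$. For $3\le j\le d$, a *$j$-th GPC* minimizes $P\rho(\cdot,\delta)$ over the geodesics through the PM that are orthogonal there to $\delta_1,\dots,\delta_{j-1}$.

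Let $P_n$ be the empirical measure of an i.i.d. sample from $P$, and $P_n^*$ that of a bootstrap resample of size $n$. Sample descriptors are arbitrary measurable choices.

**Definition 3.1.** A descriptor $\mathcal T$, read in a chart, is *asymptotically linear* at $P$ if there is a bounded function $\chi$ with $P\chi=0$ such that
$$\mathcal T(P_n)=\mathcal T(P)+P_n\chi+o_p(n^{-1/2}),\qquad \mathcal T(P_n^*)=\mathcal T(P)+P_n^*\chi+o_p(n^{-1/2}).$$

In this case $\sqrt n(\mathcal T(P_n)-\mathcal T(P))\to N(0,P\chi\chi^T)$ in law. The conditional law of $\sqrt n(\mathcal T(P_n^*)-\mathcal T(P_n))$ converges in probability to the same limit.

**Theorem 3.2 (Zero–One Law).** *Suppose that $M$ and its metric are real-analytic.*

(a) *If all geodesics of $Q$ are closed, then almost every distribution has exactly one first GPC, and it lies in $\Gamma^*$. The sample first GPC is strongly consistent and asymptotically linear, with non-singular limiting covariance.*

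(b) *If some geodesic of $Q$ is not closed, then for almost every distribution no first GPC is closed. Every first GPC, if there is one, either has a closure of positive two-dimensional Hausdorff measure $\mathcal H^2$, or shares its closure with uncountably many other first GPCs.*

By Lemma 2.1(b), this follows from the next result, which does not need analyticity.

**Theorem 3.3.**

(i) *If $\varphi_T=\mathrm{id}$ for some $T>0$, the conclusion of Theorem 3.2(a) holds.*

(ii) *If the periodic points form a null set in $Z^*$, the conclusion of Theorem 3.2(b) holds.*

(iii) *If no periodic orbit in $Z^*$ has the identity as its linearized first return map, the conclusion of Theorem 3.2(b) holds for every distribution with full support.*

For trivial $G$, the hypothesis of (iii) holds for a $C^\infty$-generic metric, by the bumpy metric theorem (Anosov (1982)). Moreover, a manifold with periodic geodesic flow has finite fundamental group, and its rational cohomology ring needs at most one generator (Besse (1978, Chapter 7)). This gives the following.

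**Corollary 3.4.** *Let $Q=M$ have infinite fundamental group, or a rational cohomology ring that needs more than one generator. Then the conclusion of Theorem 3.2(b) holds for every analytic metric on $M$.*

The higher components require some control of the way geodesics intersect. For a periodic flow, let $\Gamma^\circ\subset\Gamma^*$ be the open set of geodesics that stay in $Q^*$ and have no orthogonal self-intersection.

**Definition 3.5.** $Q$ is of *Kendall type* if $\varphi_T=\mathrm{id}$ for some $T>0$, the set $\Gamma^\circ$ has full measure, and there is an open set $\mathcal O$ of full measure in the bundle of orthonormal 2-frames of $Q^*$ with the following property. The two geodesics of a frame in $\mathcal O$ are orthogonal at all common points, and the set of common points depends continuously on the frame in the Hausdorff metric.

**Theorem 3.6.** *Let $Q$ be of Kendall type. For almost every distribution, the GPCs $\delta_1,\dots,\delta_d$ and the PM are unique and contained in $Q^*$. Let $\theta$ consist of the PM and the $d$ tangent lines of the GPCs there. The sample version of $\theta$ is strongly consistent and asymptotically linear, with a non-singular limiting covariance of size $d(d+1)/2$.*

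## 4. Geodesics That Cannot Be Principal

### 4.1. Singular geodesics

The first lemma is an analog of the manifold stability of means in Huckemann (2012).

**Lemma 4.1.** *If $P$ has full support, every closed first GPC meets $Q^*$.*

**Proof.** Suppose that a first GPC $\delta$ of period $\tau$ misses $Q^*$. Let $\gamma$ be a horizontal lift and $K$ its isotropy group at non-exceptional times. Then $K$ fixes $\gamma$ pointwise. Let $H'_s\subset H_{\gamma(s)}M$ be the space of vectors with zero $K$-average. It depends continuously on non-exceptional $s$.

For such $s$ and a unit vector $u\in H_s'$, let $\gamma_\epsilon$ be the horizontal geodesic with velocity $\dot\gamma(s)\cos\epsilon+u\sin\epsilon$ at time $s$. Let $\delta_\epsilon$ be its projection. The Jacobi field $J$ of this variation has $J(s)=0$, $J'(s)=u$, and zero $K$-average.

For $x\in Q$, choose $t\in[0,\tau]$ and $w\in H_{\gamma(t)}M$ with $[\exp w]=x$ and $|w|^2=\rho(x,\delta)$. All the curves $k\gamma_\epsilon$, $k\in K$, project to $\delta_\epsilon$. Hence, uniformly in $x$ as $\epsilon\downarrow0$,
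$$\rho(x,\delta_\epsilon)\le\rho(x,\delta)-2\epsilon\max_{k\in K}\langle w,kJ(t)\rangle+O(\epsilon^2).$$
The maximum is non-negative, and it is positive if $\langle w,J(t)\rangle\ne0$. Minimality of $\delta$ and Fatou's lemma give $\langle w,J(t)\rangle=0$ for $P$-almost all $x$. Using countably many $u$, this holds simultaneously for all non-exceptional rational $s$ and all $u\in H'_s$.

Only finitely many points of $\delta$ belong to exceptional times. So there is a non-empty open set of regular $x$ for which $t$ is non-exceptional. For these $x$ the vector $w$ is not fixed by $K$, since $x$ is regular. Its component $w'$ in $H'_t$ is therefore non-zero. Let $s\to t$ with $s\neq t$, and let $u\to w'/|w'|$. Then $\langle w,J(t)\rangle/(t-s)\to|w'|\ne0$, a contradiction. $\square$

### 4.2. Non-closed geodesics

A minimizing geodesic traps all nearby geodesics close to itself, for otherwise they would fit better. If its closure is thin, it then has to share their recurrence. The sections used to show this are familiar from flows on one-dimensional spaces, cf. Aarts and Martens (1988).

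**Theorem 4.2.** *Let $P$ have full support, and let $\delta_z$ be a first GPC whose closure $C$ has $\mathcal H^2(C)=0$. Then either $\delta_z$ is closed, or uncountably many first GPCs have closure $C$.*

**Proof.** The set $\hat C=\{w\in Z:\delta_w(\mathbb R)\subset C\}$ is compact and invariant.

*Claim I: For every open $N\supset\hat C$, all orbits starting sufficiently near $z$ stay in $N$.* Otherwise there are $z_k\to z$ and $t_k$ with $\varphi_{t_k}z_k\to w\notin\hat C$. Then
$$\limsup_k\rho(x,z_k)\le\min\{\rho(x,z),\rho(x,w)\}\qquad\text{for all }x.$$
The right side is smaller than $\rho(x,z)$ near any point of $\delta_w$ outside $C$. By Fatou's lemma this contradicts minimality.

Call $S=\{w\in Z:f(\delta_w(0))=0,\ (f\circ\delta_w)'(0)>0\}$ a *section*, where $f$ is a smooth $G$-invariant function on $M$. Sections are locally compact. Every orbit meets one: near a $G$-orbit, take for $f$ the squared distance to it minus a small constant. If $\varphi_tw\in S$, then by strict monotonicity of $f$ along the flow, every $w'$ near $w$ hits $S$ exactly once near time $t$, at a time that is continuous in $w'$.

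*Claim II: $S\cap\hat C$ has a base of compact open sets.* It suffices to show that a compact connected set $E\subset S\cap\hat C$ is a point. For small $s\ge0$, follow each $\delta_w$, $w\in E$, until $f=s$. The endpoints form a continuum $E_s\subset C\cap\{f=s\}$. Since $\mathcal H^2(C)=0$, Eilenberg's inequality (Federer (1969, 2.10.25)) gives $\mathcal H^1(E_s)=0$ for almost every $s$. So $E_s$ is a point for almost every small $s$, and by continuity for every small $s\geq 0$. By (S1), $E$ is a point.

A *gate* is a relatively open subset $X$ of a section, with compact closure in that section, such that $\overline X\setminus X$ misses $\hat C$. By Claim II, each point of $S\cap\hat C$ lies in arbitrarily small gates. After moving $z$ along its orbit we may assume that it lies in a section. Let $X_1$ be any gate containing $z$.

*Claim III: There are further gates $X_2,\dots,X_l$ such that $\overline X_1,\dots,\overline X_l$ are disjoint and every orbit in $\hat C$ meets $X=\bigcup_iX_i$.* Flow-outs of gates are open, so finitely many of them cover $\hat C$. Suppose that the first $i-1$ gates already have disjoint closures. The points of $X_i\cap\hat C$ lying in these closures form a compact subset of the flow-out of $X_1\cup\dots\cup X_{i-1}$. Enclose this subset in a compact open subset of $X_i\cap\hat C$ that is still inside that flow-out, and discard it. Replace $X_i$ by a small neighborhood, in its section, of the remaining compact part of $X_i\cap\hat C$. This is a gate whose closure misses the earlier closures, and no orbit has been lost.

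*Claim IV: $z$ is recurrent.* For large $\tau$, the set $N=\varphi_{(-\tau,\tau)}(X)\setminus(\overline X\setminus X)$ is an open neighborhood of $\hat C$. By Claim I, choose a neighborhood $V$ of $z$ whose orbits stay in $N$ and hit $X_1$ at a time $\tau_0(w)$ near zero, continuous in $w$.

These orbits never meet $\overline X\setminus X$. Their subsequent hitting times $\tau_1(w)<\tau_2(w)<\cdots$ of $X$ therefore form a closed discrete set, which is unbounded by the choice of $N$. On a compact time interval, each hit persists uniquely and in the same gate under small changes of $w$, and no new hits appear. Thus each $\tau_k$ is continuous on $V$, and the gate visited at time $\tau_k$ is locally constant.

By Lemma 2.1(a), $z$ visits the same sequence of gates as some recurrent point of $V$. That point visits $X_1$ infinitely often, hence so does $z$. Since $X_1$ was arbitrarily small, $z$ is recurrent.

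Finally, suppose that $z$ is not periodic, and let $\Omega$ be its orbit closure. A compact orbit segment has no interior in $\Omega$, since otherwise $z$ would return to it at arbitrarily late times and be periodic. The points with dense orbit form a dense $G_\delta$ in $\Omega$. By Baire's theorem they comprise uncountably many orbits. Each projects to a geodesic with closure $C$, which is a first GPC. $\square$

### 4.3. Closed geodesics

Let $z\in SQ^*$ be the vector $e$ at $q$. For small $r$, the function $\rho_r$ is smooth near $(q,z)$. Consider a variation of $z$ with normal Jacobi field $J$. At $x=\exp_{\delta_z(t)}w$, with $w$ normal to $\delta_z$, the derivative of $\rho_r(x,\cdot)$ is $-2\langle J(t),w\rangle$. Fermi coordinates and normal coordinates at $q$ agree to second order. So, in normal coordinates,
$$-2\langle J(t),w\rangle=-2\langle J(0),x\rangle-2\langle e,x\rangle\langle J'(0),x\rangle+O(|x|^3).\tag{4.1}$$

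A *cone* will mean a small truncated open cone with vertex $q$. The function (4.1) vanishes on a cone only if $J=0$.

If $\delta_z$ is closed, it has finitely many branches through $q$, with distinct tangent lines. If one of these lines is strictly the nearest to a direction $\xi$, then on a cone about $\xi$ the function $\rho(\cdot,z)$ is the squared distance to that branch. In particular, $\rho(\cdot,z)=\rho_r(\cdot,z)$ on a cone about $e$.

**Proposition 4.3.** *Let $N\subset Z^*$ be a flow-invariant null set. For almost every $a$, no $\delta_z$ with $z\in N$ is a closed first GPC of $P_a$.*

**Proof.** Choose countably many hypersurfaces $\Sigma\subset SQ^*$, transverse to the flow, that together meet every orbit in $Z^*$. Each $N\cap\Sigma$ is null in $\Sigma$.

Suppose that $y\in N\cap\Sigma$ gives a closed first GPC with period at most $R\in\mathbb N$. The space $T_y\Sigma$ is isomorphic to the space of normal Jacobi fields. By (4.1) and (W), there are a rational $r$ and a set $I$ of $2d-2$ indices with the following properties. The functions $g_i=\nu_i\rho_r$, $i\in I$, are smooth near $y$ on $\Sigma$, the matrix $B=(\nabla g_i)$ is invertible there, and $g_i(y)=\nu_i\rho(\cdot,y)$.

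Put $F=P_{(0,c)}\rho_R$. Then $F+\sum b_ig_i\ge P_a\rho$, with equality at $y$. So $y$ minimizes the left side, and
$$b=-B(y)^{-1}\nabla F(y).$$
Fix $c$, and fix one of the countably many choices of $\Sigma$, $R$, $r$, $I$ and a pair of rational coordinate balls. By Lemma 2.4, $b$ lies in a Lipschitz image of a subset of $N\cap\Sigma$. This image is null in $\mathbb R^{2d-2}$, and Fubini's theorem completes the proof. $\square$

**Proof of Theorem 3.3(ii) and (iii).** By Lemma 4.1 and Theorem 4.2, it suffices to exclude closed first GPCs $\delta_z$ with $z\in SQ^*$. In (ii), this is Proposition 4.3.

In (iii), let $\tau$ be the least period of $z$. Then $z$ minimizes $P\rho_{\tau+1}$. By (C1), $\rho_{\tau+1}(x,\cdot)$ is differentiable at $z$ for a dense set of $x$. For $x$ in a cone about $e$, it is touched from above at $z$ by both $\rho_r(x,\cdot)$ and $\rho_r(x,\varphi_\tau\cdot)$. These two functions therefore have the same differential at $z$. By (4.1), every normal Jacobi field has the same initial data at times $0$ and $\tau$, contrary to the hypothesis. $\square$

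## 5. Uniqueness and Non-Degeneracy

In Sections 5 and 6 the flow is periodic, so that $\rho=\rho_T$ is a loss. For Theorem 3.3(i) only level $j=1$ below is needed, and we put $\Theta_1=\Theta_1^\circ=\Gamma^*$. For Theorem 3.6 we put $\Theta_1=\Theta_1^\circ=\Gamma^\circ$ and use all levels $j\le d$.

### 5.1. The tower of frames

For $j\ge2$, consider orthonormal frames $\theta=(q,\pm e_1,\dots,\pm e_j)$ of $Q^*$, and let $\delta_l$ be the geodesic with velocity $e_l$. The *truncation* of $\theta$ is obtained by dropping $e_j$ if $j\ge3$, and it is $\delta_1$ if $j=2$.

Let $\Theta_j$ be the set of frames whose truncation lies in $\Theta_{j-1}^\circ$. Let $\Theta_j^\circ\subset\Theta_j$ consist of the frames for which every $\delta_l$ lies in $\Gamma^\circ$ and passes through $q$ once per period. Truncation $\Theta_j\to\Theta^\circ_{j-1}$ is a proper submersion. A geodesic in $\Gamma^\circ$ has finitely many multiple points, so $\Theta_j^\circ$ is open and of full measure. Put $D_j=\dim\Theta_j$.

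Let $f_l(x,\theta)=\rho(x,\delta_l)$. Denote by $S_j(P)$ the set of $\theta\in\Theta_j$ such that $\delta_1$ is a first GPC and, for $2\le l\le j$, the level $l$ truncation of $\theta$ minimizes $Pf_l$ on its fiber.

We use coordinates $u=(u_1,\dots,u_j)$ adapted to the tower, so that $f_l$ depends only on $u_1,\dots,u_l$. Put
$$\psi=(\partial_{u_1}f_1,\dots,\partial_{u_j}f_j)\in\mathbb R^{D_j}.$$
By (C1), $P\psi(\cdot,\theta)=0$ for $\theta\in S_j(P)$.

**Lemma 5.1.**

(a) *Let $\theta\in\Theta_j$, $j\ge2$, and put $\tilde f_j=\rho_r(\cdot,e_j)$ with $r$ small. There is a non-empty open set $U\subset Q$ such that $f_1,\dots,f_{j-1},\tilde f_j$ are smooth near $U\times\{\theta\}$ and $\tilde f_j=f_j$ on $U\times\{\theta\}$. The components of $\psi(\cdot,\theta)$, formed with $\tilde f_j$ in place of $f_j$, are linearly independent on $U$.*

(b) *If $\theta\in\Theta_j^\circ$, $j\ge1$, the same holds with $f_j$ itself and a small ball $U$ about $q$. For $j=1$, $q$ is any regular point through which $\delta_1$ passes once per period.*

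**Proof.** Choose $\xi$ near $e_j$ such that each $\delta_l$ has exactly one tangent line at $q$ nearest to $\xi$. Let $U$ be a cone about $\xi$. The nearest line of $\delta_l$ is that of $e_l$, with one possible exception: if $j=2$, then $q$ may be a multiple point of $\delta_1$. Let $e_1^*$ be the direction of the nearest branch of $\delta_1$. In every case $\langle e_1^*,e_1\rangle\ne0$, by the definition of $\Gamma^\circ$.

For a geodesic in $\Gamma^*$, a point $x\in U$ has a unique nearest parameter modulo $T$. Near $(x,\theta)$, the loss is then the smooth squared distance to one branch. This proves the smoothness assertions. In case (b) the same argument applies on a whole ball.

A linear relation among the components of $\psi$ says that a sum of functions (4.1) vanishes on $U$. There is one normal Jacobi field $J_l$ for each level $l$, coming from a vector tangent to the fiber at that level. Write $J_l,J_l'$ for its initial data at $q$ on the nearest branch. Then

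* $J_1,J_1'\perp e_1^*$;
* $J_2$ is a multiple of $e_1$, and $J_l=0$ for $l\ge3$;
* for $l\ge2$, if $J_l=0$ then $J_l'\perp e_1,\dots,e_l$.

The linear terms give $\sum_lJ_l=0$. Pairing with $e_1^*$ shows that $J_2=0$, so all $J_l$ vanish. The quadratic terms give
$$\langle e_1^*,x\rangle\langle J_1',x\rangle+\sum_{l\ge2}\langle e_l,x\rangle\langle J_l',x\rangle=0.$$
Differentiating in the direction $e_1$ yields $\langle e_1^*,e_1\rangle J_1'+\langle J_1',e_1\rangle e_1^*=0$, so $J_1'=0$. Differentiating successively in the directions $e_2,\dots,e_j$ yields $J_2'=\dots=J_j'=0$. The relation is therefore trivial. $\square$

### 5.2. Solutions avoid null sets

Consider the statement

$(A_j)$ *For every null set $N\subset\Theta_j$, we have $S_j(P_a)\cap N=\emptyset$ for almost every $a$.*

Changing a weight moves all levels at once. The following lemma allows us to argue as if the lower levels were fixed.

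Let $I$ be finite. Let $W\subset\Theta_j^\circ$ be a coordinate domain on which the $\nu_if_l$, for $i\in I$ and $l\le j$, are smooth, and on which $B(u)=(\nu_i\psi(\cdot,u))_{i\in I}$ has rank $D_j$. If $u\in W\cap S_j(P_{(b,c)})$, then $b$ lies in the affine space
$$\Pi(u,c)=\{b\in\mathbb R^I:\psi_c(u)+B(u)b=0\},\qquad\psi_c(u)=P_{(0,c)}\psi(\cdot,u),$$
which has dimension $|I|-D_j$.

**Lemma 5.2.** *Assume $(A_j)$. Let $E$ be a set of triples $(u,b,c)$ with $u\in W\cap S_j(P_{(b,c)})$, and suppose that $E$ is a projection of a Borel set. If for every $c$ and almost every $u$ the section $E_{u,c}$ is null in $\Pi(u,c)$, then the weights $(b,c)$ occurring in $E$ form a null set.*

**Proof.** By $(A_j)$ we may restrict $u$ to the common Taylor points of $f_1,\dots,f_j$. Fix $c$. By Lemma 2.3, $\psi_c$ is pointwise Lipschitz at these points. They therefore split into countably many sets on which $\psi_c$ is Lipschitz.

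Locally, write $b=(b',s)$ and $B=(B',B'')$ with $B'$ invertible. Then $\Pi(u,c)$ is parametrized by $s$ through
$$b'=-B'(u)^{-1}\big(\psi_c(u)+B''(u)s\big).$$
The map $(u,s)\mapsto b$ acts between spaces of equal dimension and is Lipschitz on countably many pieces. The pairs $(u,s)$ coming from $E$ form a null set by Fubini's theorem, hence so do their images. Now integrate over $c$. $\square$

**Proposition 5.3.** *$(A_j)$ holds for all $j$.*

**Proof.** $(A_1)$ follows from Proposition 4.3. Assume $(A_{j-1})$, let $N\subset\Theta_j$ be null, and let $\theta=(u,y)\in S_j(P_a)\cap N$, where $y$ is the fiber coordinate.

By Lemma 5.1(a) and (W), choose a rational $r$ and a set $I$ of $D_j$ indices as follows. For $i\in I$, the functions $\nu_if_1,\dots,\nu_if_{j-1},\nu_i\tilde f_j$ are smooth near $\theta$, and $\nu_i\tilde f_j=\nu_if_j$ at $\theta$. The square matrix $\tilde B$ of their fiber derivatives is invertible near $\theta$. Countably many choices of $r$, $I$ and coordinate balls cover all cases, so we fix one.

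Put $F=P_{(0,c)}f_j(\cdot,u,\cdot)$. Since $\tilde f_j\ge f_j$, the point $y$ minimizes $F+\sum_{i\in I}b_i\nu_i\tilde f_j(\cdot,u,\cdot)$. With $\psi_c$ referring to level $j-1$, we get
$$b=-\tilde B(u,y)^{-1}\begin{pmatrix}\psi_c(u)\\ \nabla F(y)\end{pmatrix}.$$
For fixed $(u,c)$, Lemma 2.4 shows that this is a Lipschitz function of the $y$ that occur. For almost every $u$ the section $N_u$ is null in the fiber, and the fiber has dimension $D_j-D_{j-1}=\dim\Pi(u,c)$. So the $b$ that occur are null in $\Pi(u,c)$. The first $D_{j-1}$ rows of $\tilde B$ have full rank, and Lemma 5.2 applies at level $j-1$. $\square$

### 5.3. Ties and degeneracy

**Proposition 5.4.** *For almost every $a$, the following hold for $P_a$.*

(a) *There is exactly one first GPC, and it lies in $\Theta_1$.*

(b) *If $Q$ is of Kendall type, then $S_2(P_a)\subset\mathcal O$. All GPCs and the PM are unique, and they form a frame in $\Theta_d^\circ$.*

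(c) *Let $\theta$ be the solution in (a) or (b). It is a Taylor point of each $f_l$, and the derivative $A$ of $u\mapsto P_a\psi(\cdot,u)$ at $\theta$, in the sense of Lemma 2.3, is invertible.*

**Proof.** (a) A minimizer exists because $\rho_T$ is continuous and $Z$ is compact. By Lemma 4.1 and Proposition 4.3, all minimizers lie in $\Theta_1$ almost surely. Distinct geodesics in $\Gamma^*$ have distinct images, so $\nu_i\rho$ distinguishes them for some $i$. If both are minimizers, the concave function $a_i\mapsto\min_\delta P_a\rho(\cdot,\delta)$ has two supergradients. This happens for only countably many values of $a_i$.

(b) By Proposition 5.3, almost surely $S_j(P_a)\subset\Theta_j^\circ$ for all $j$, and $S_2(P_a)\subset\mathcal O$. Minimizers exist at every level because the fibers are compact. Every candidate for a second GPC occurs in the fiber of $\Theta_2$ over $\delta_1$, and every frame of that fiber in $\mathcal O$ gives a candidate. So the second GPCs are exactly those given by $S_2(P_a)$, and the frame at each common point belongs to $S_2(P_a)$. At higher levels the fibers consist exactly of the candidates. It remains to exclude ties.

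Let $u\in S_j(P_a)\cap\Theta_j^\circ$, and let $\mathcal F(u)$ be a bounded family of continuous functions on $Q$ determined by $u$. Suppose that $h,h'\in\mathcal F(u)$ both minimize the $P_a$-integral, and that

$(*)$ on the ball $U$ of Lemma 5.1(b), $h-h'$ is not a linear combination of the components of $\psi(\cdot,u)$.

By (W), there is an $I$ such that $B(u)$ has rank $D_j$ and $(\nu_i(h-h'))_{i\in I}$ is not in its row space. The concave function $b\mapsto\inf_{g\in\mathcal F(u)}P_{(b,c)}g$, restricted to $\Pi(u,c)$, then has two distinct supergradients at $b$. Such $b$ are null in $\Pi(u,c)$. By Lemma 5.2, ties satisfying $(*)$ occur with probability zero. We apply this to two families.

First, let two frames in $S_{j+1}(P_a)$ over $u$ have different last geodesics $\delta$ and $\delta'$. Put $h=\rho(\cdot,\delta)$ and $h'=\rho(\cdot,\delta')$, and center $U$ at the base point $q=\delta(0)$ of the first frame. For small $s$, the nearest point to $\delta(s)$ on each of $\delta_1,\dots,\delta_j$ is $q$. By the left side of (4.1), $\psi(\delta(s),u)$ is linear in $s$. On the other hand, $(h-h')(\delta(s))=-\rho(\delta(s),\delta')\le0$ for both signs of $s$. If $(*)$ failed, this function would vanish for small $s$, forcing $\delta=\delta'$.

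Second, let $q\ne q'$ be two PMs, and let $u\in S_2(P_a)$ be the frame at $q$. Put $h=d_Q(\cdot,q)^2$ and $h'=d_Q(\cdot,q')^2$. Then $\psi(q,u)=0$ while $(h-h')(q)\ne0$, so $(*)$ holds.

(c) By Proposition 5.3, $\theta$ is almost surely a Taylor point. By Lemma 5.1(b) and (W), choose $I$ such that $B$ is square and invertible near $\theta$. Fix $c$, and extend $\psi_c$ to all nearby $u$ by choosing supergradients. The map $\beta=-B^{-1}\psi_c$ is differentiable at Taylor points, and
$$b=\beta(\theta),\qquad A=-B(\theta)D\beta(\theta).$$
For any map of $\mathbb R^D$ to itself, the image of the set where it is differentiable with singular derivative is null (Varberg (1966)). So $A$ is invertible outside a null set of $b$. Only countably many $I$ and charts are needed. $\square$

## 6. Sample GPCs: Consistency and Limit Laws

We now write $P$ for a normalized $P_a$ that has full support and satisfies Proposition 5.4, and $\theta$ for its solution.

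**Lemma 6.1.** *If distributions $P^{(n)}$ converge weakly to $P$, then their solutions exist for large $n$, and every choice of them converges to $\theta$.*

**Proof.** By equicontinuity, all objective functions converge uniformly. Compactness of $Z$ and uniqueness give convergence of the first GPCs, which eventually lie in the open set $\Theta_1$.

Since truncation is a proper submersion, $S_2(P^{(n)})$ accumulates only in $S_2(P)\subset\mathcal O$. It therefore eventually lies in $\mathcal O$ and describes the second GPCs of $P^{(n)}$. The frames at the PMs of $P^{(n)}$ also accumulate in $S_2(P)$. The set of common points is continuous on $\mathcal O$, so the base point of any limit is a PM of $P$, and this is unique. The higher levels follow inductively from properness and uniqueness. $\square$

**Lemma 6.2.** *Let $f$ be a loss such that $Pf$ has a second order expansion at $0$ with Hessian $H$, and let $g(x)=\nabla f(x,0)$. For every $\eta>0$ there is an $s_0>0$ such that, with probability tending to one, every supergradient $p$ of $P_nf$ at every point $|h|\le s_0$ satisfies*
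$$|p-P_ng-Hh|\le\eta\,(|h|+n^{-1/2}).$$
*The same holds for $P_n^*$.*

**Proof.** By (C1), $g$ exists $P$-almost everywhere. Put $r_h=f(\cdot,h)-f(\cdot,0)-\langle g,h\rangle$. Then $|r_h|\le2L|h|$ and $Pr_h=\frac12\langle Hh,h\rangle+o(|h|^2)$. By dominated convergence, $Pr_h^2=o(|h|^2)$.

Take $Y$ and $\kappa$ from (C2) for $\eta/2$. Choose $s_0$ such that $|s^{-2}Pr_{sy}-\frac12\langle Hy,y\rangle|\le\kappa/2$ for all $s\le2s_0$ and $y\in Y$. Consider the scales $\sigma_k=2^kn^{-1/2}\le2s_0$, $k\ge0$. By Chebyshev's inequality, the probability that $\sigma_k^{-2}|(P_n-P)r_{\sigma_ky}|>\kappa/2$ for some $k$ and $y\in Y$ is at most
$$\frac4{\kappa^2}\sum_{y\in Y}\sum_k4^{-k}\,\frac{Pr_{\sigma_ky}^2}{\sigma_k^2}.$$
This tends to zero by dominated convergence.

On the complementary event, apply (C2) to $y\mapsto\sigma_k^{-2}P_nr_{\sigma_ky}$, with the smallest $k$ such that $\sigma_k\ge|h|$. This gives $|p-P_ng-Hh|\le\eta\sigma_k/2$, and $\sigma_k\le2|h|+n^{-1/2}$. For the bootstrap, the same proof applies because $P_n^*r_h$ has mean $Pr_h$ and variance at most $2Pr_h^2/n$. $\square$

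**Proof of Theorems 3.3(i) and 3.6.** Proposition 5.4 gives uniqueness and location, and Lemma 6.1 gives strong consistency.

Let $h_n\to0$ be the sample solution in an adapted chart centered at $\theta$. By (C1), the $u_l$-part of every supergradient of $P_nf_l$ at $h_n$ vanishes. Applying Lemma 6.2 to each $f_l$ gives
$$0=P_n\psi(\cdot,\theta)+Ah_n+o_p(|h_n|+n^{-1/2}).$$
The function $\psi(\cdot,\theta)$ is bounded and centered, and $A$ is invertible. Hence $h_n=O_p(n^{-1/2})$ and
$$h_n=-A^{-1}P_n\psi(\cdot,\theta)+o_p(n^{-1/2}).$$
Since $P_n^*\to P$ weakly in probability, the same expansion holds for $P_n^*$. The limiting covariance is
$$A^{-1}\,P(\psi\psi^T)\,A^{-T}.$$
It is non-singular by Lemma 5.1(b), because $P$ has full support. $\square$

## 7. Application: Kendall's Shape Spaces

Let $k>m\ge2$. Kendall's shape space $\Sigma_m^k$ is the quotient of the unit sphere of real $m\times(k-1)$ matrices by $SO(m)$. A pre-shape $x$ is regular if its rank is at least $m-1$, and a tangent vector $v$ is horizontal if $vx^T$ is symmetric. With the PM denoted by $\mu$, the variances of HHM are
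$$V_{res}^{(s)}=\frac1{d-1}\sum_{j=1}^dP\rho(\cdot,\delta_j)-P\rho(\cdot,\delta_s),\qquad V_{proj}^{(s)}=\int d_Q(x^{(\delta_s)},\mu)^2\,dP(x).$$
Here $x^{(\delta_s)}$ is the point of $\delta_s$ nearest to $x$. If there are several, we take one closest to $\mu$. The total intrinsic variance and the curvature index are
$$V_{int}=\min_qPd_Q(\cdot,q)^2,\qquad CX=\frac{1}{V_{int}}\sum_s\big(V_{proj}^{(s)}-V_{res}^{(s)}\big).$$

**Theorem 7.1.** *For almost every distribution on $\Sigma_m^k$, $k>m\ge2$, the conclusions of Theorem 3.6 hold. In addition, all $V_{res}^{(s)}$, all $V_{proj}^{(s)}$, $V_{int}$ and $CX$ are asymptotically linear. In particular, their sample versions, the sample GPCs and the sample PM are jointly asymptotically normal, and the bootstrap is consistent for their joint law.*

### 7.1. Intersections of geodesics

**Proposition 7.2.** *$\Sigma_m^k$ is of Kendall type.*

**Proof.** The space $\Sigma_2^3$ is a round sphere, for which the claim is clear. In all other cases $d\ge3$. Geodesics lift to $\gamma(t)=x\cos t+v\sin t$, and they have period $\pi$ for even $m$ and $2\pi$ for odd $m$.

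The triples $(x,v,w)$, with $x$ regular and $v,w$ horizontal and orthonormal, form a connected analytic manifold. Consider three conditions:

1. $x$ has rank $m$.
2. $\lambda x+\lambda'v$ has rank at least $m-1$ for all $(\lambda,\lambda')\in\mathbb C^2\setminus\{0\}$.
3. The matrices $x^Tx$, $x^Tv+v^Tx$, $v^Tv$, $x^Tw+w^Tx$ and $w^Tw$ are linearly independent.

Each condition is Zariski open, the second by elimination theory. So each holds on an open set of full measure as soon as it holds once. For examples, ignore normalization, let $E_{ij}$ be the matrix units, and take $x=\sum_{i\le m}E_{ii}$. Condition 2 holds for a traceless diagonal $v$ with distinct entries. Condition 3 holds for
$$v=E_{11}-E_{22},\quad w=E_{12}+E_{21}+E_{23}+E_{32}\qquad(m\ge3),$$
$$v=E_{13},\quad w=E_{11}-E_{22}+E_{23}\qquad(m=2,\ k\ge4).$$

Let $\mathcal O$ be the set of frames satisfying all three conditions. By Condition 2, $\delta_1$ stays in $Q^*$. Pre-shapes of the same shape have the same Gram matrix. By Condition 3, $\delta_1(t)=\delta_2(t')$ therefore forces $\sin t=\sin t'=0$. The common points are $[x]$ and $[-x]$. They coincide for even $m$, and they are distinct for odd $m$ by Condition 1. The geodesics are orthogonal there, and these points depend continuously on the frame.

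In the same way, $\delta_1(t)=\delta_1(t')$ forces $t'-t\in\pi\mathbb Z$. For even $m$ there are thus no self-intersections. For odd $m$ they occur exactly where $y=\gamma(t)$ has rank $m-1$. Let $R$ be the reflection of $\mathbb R^m$ that fixes the columns of $y$. Then $-R\in SO(m)$ carries $(\gamma,\dot\gamma)(t+\pi)$ to $(y,R\dot\gamma(t))$. So the self-intersection is orthogonal only if $\langle\dot\gamma(t),R\dot\gamma(t)\rangle=0$.

Now $R$ acts on the horizontal space at $y$ as an orthogonal involution, so this quadratic form is not zero. The shapes of rank $m-1$ have positive codimension. The vectors in question therefore have codimension at least two in $SQ^*$, and their flow-out is null. Hence $\Gamma^\circ$ has full measure. $\square$

### 7.2. The variances

**Proof of Theorem 7.1.** Theorem 3.6 applies by Proposition 7.2. We give each expansion for $P_n$. The arguments for $P_n^*$ are the same.

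By Lemma 6.2, the supergradients of $P_nf_l$ between $0$ and $h_n$ equal $\nabla Pf_l(0)+o_p(1)$. Hence
$$P_nf_l(\cdot,h_n)=P_nf_l(\cdot,0)+\langle\nabla Pf_l(0),h_n\rangle+o_p(n^{-1/2}).\tag{7.1}$$
This settles $V_{res}^{(s)}$.

The integrand $\zeta(x,u)=d_Q(x^{(\delta_s)},q)^2$ of $V_{proj}^{(s)}$ may be discontinuous in the frame $u$, because nearest points can jump. Lift $x$ and the measures to the pre-shape sphere. Cover the frames by countably many smooth semialgebraic charts, obtained from slices and Gram–Schmidt orthonormalization. Since $\cos d_Q([x],[y])=\max_{g\in SO(m)}\langle gx,y\rangle$, the function $\cos\sqrt\zeta$ is semialgebraic by the Tarski–Seidenberg theorem.

By Lemma A.2 below and Proposition 5.3, almost surely $u\mapsto P\zeta(\cdot,u)$ is differentiable at $\theta$, and $u\mapsto\zeta(\cdot,u)$ is continuous there in $L^2(P)$. A semialgebraic family is a VC-subgraph class, and monotone transformations preserve this property. So the bounded class $\{\zeta(\cdot,u)\}$ is Donsker. Its empirical and bootstrap processes are asymptotically equicontinuous (van der Vaart and Wellner (1996, Chapters 2.6 and 3.6)). Thus (7.1) holds for $\zeta$ as well.

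The minimizer $\mu_I$ of $Pd_Q(\cdot,q)^2$ is almost surely unique, by the concavity argument of Proposition 5.4(a). Sample minimizers $\mu_n$ therefore converge to it, and
$$(P_n-P)d_Q(\cdot,\mu_n)^2\le V_{int}(P_n)-V_{int}(P)\le(P_n-P)d_Q(\cdot,\mu_I)^2.$$
The Lipschitz family $\{d_Q(\cdot,q)^2\}$ is Donsker, so the two bounds differ by $o_p(n^{-1/2})$. Finally $V_{int}>0$, and the delta method gives the assertion for $CX$. $\square$

## 8. Discussion

For analytic quotients and almost every distribution, well-posedness of the first GPC depends only on whether all geodesics close. Unbounded curvature and oscillation, the two difficulties emphasized by HHM, do not obstruct standard inference on Kendall's shape spaces. Several limitations should be kept in mind.

**Exceptional Distributions.** The words "almost every" cannot be dropped. The uniform distribution on a sphere has many first GPCs. A distribution supported on a closed geodesic of any space has that geodesic as a minimizer. The theorems do not certify a prescribed distribution, and the convergence is not claimed to be uniform in the distribution.

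**Non-Analytic Metrics.** Theorem 3.3 does not cover smooth metrics whose periodic points have positive but not full measure. Nor have we determined which of the failures in Theorem 3.2(b) occurs on a given space.

**Computation.** All results concern global minimizers. Finding them remains a non-convex problem.

## Appendix A: Averages of Semialgebraic Families

Let $E\subset\mathbb R^N\times\mathbb R^D$ be semialgebraic. For a finite measure $\pi$ on $\mathbb R^N$, put
$$\Lambda_\pi(u)=\sup_{r>0}\ r^{-1}\,\pi\{\omega:1_E(\omega,\cdot)\text{ is not constant on }\overline B(u,r)\}.$$

**Lemma A.1.** *For bounded $W\subset\mathbb R^D$ there is a constant $C$, independent of $\pi$, such that $\operatorname{vol}\{u\in W:\Lambda_\pi(u)>\lambda\}\le C\pi(\mathbb R^N)/\lambda$ for all $\lambda>0$.*

**Proof.** Membership in $E$ is determined by the signs of finitely many polynomials of degree at most $n$. If $1_E(\omega,\cdot)$ is not constant on a ball, then one of them, $p=p(\omega,\cdot)$, has a zero in that ball without being identically zero.

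Choose a finite set of unit vectors $e$ on which no non-zero homogeneous polynomial of degree at most $n$ vanishes identically. Suppose that for each $e$ all complex roots of $t\mapsto p(u+te)$ have modulus greater than $R$. By factorization, the Taylor term $p_i$ of degree $i$ at $u$ satisfies $|p_i(e)|\le\binom ni|p(u)|R^{-i}$. By equivalence of norms, $|p_i(h)|\le C_1|p(u)|(|h|/R)^i$ for all $h$. So $p$ has no zero within distance $R/C_2$ of $u$. In other words, a zero in $\overline B(u,r)$ forces a complex root of modulus at most $C_2r$ in one of the directions $e$.

Fix $p$ and $e$. By Fubini's theorem, on almost every line parallel to $e$ the restriction of $p(\omega,\cdot)$ is non-zero for $\pi$-almost all $\omega$ with $p(\omega,\cdot)\not\equiv0$. On such a line, place unit masses at the real parts of the roots, and integrate over these $\omega$. The resulting measure has mass at most $n\pi(\mathbb R^N)$.

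Up to a constant factor, $\Lambda_\pi$ is bounded almost everywhere by the sum, over $p$ and $e$, of the one-dimensional Hardy–Littlewood maximal functions of these measures. The weak type inequality on each line, integrated over the lines meeting $W$, proves the lemma. $\square$

**Lemma A.2.** *Let $0\le\zeta(x,u)\le\pi^2$ be such that $\cos\sqrt\zeta$ is semialgebraic, where $x$ is a pre-shape and $u$ lies in a bounded open set. Fix $P$ and a probe. For almost every $u$ and all $a$, the function $P_a\zeta$ is differentiable at $u$, and $P_a|\zeta(\cdot,u+h)-\zeta(\cdot,u)|=O(|h|)$.*

**Proof.** We have
$$\zeta=\int_0^\pi2t\,1\{\cos\sqrt\zeta<\cos t\}\,dt.$$
Apply Lemma A.1 with $\omega=(x,\cos t)$. For a measure $\nu$ in the variable $x$, let $\Lambda[\nu]$ be the maximal function belonging to $\nu\otimes2t\,dt$. Then
$$\nu|\zeta(\cdot,u+h)-\zeta(\cdot,u)|\le\Lambda[\nu](u)\,|h|,$$
and $\Lambda[\nu]$ is finite almost everywhere. By Stepanov's theorem (Federer (1969, 3.1.9)), $P\zeta$ and all $\nu_i\zeta$ are differentiable almost everywhere.

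For $R_n=\sum_{i>n}\varepsilon_i\nu_i$, the functions $\Lambda[R_n]$ decrease. By Lemma A.1 they tend to zero almost everywhere. For every $a$ they dominate $\Lambda[\sum_{i>n}a_i\nu_i]$. Thus, at almost every $u$, $P_a\zeta$ differs from a function differentiable at $u$ by one with arbitrarily small pointwise Lipschitz constant at $u$. Both assertions follow. $\square$

## References

Aarts, J. M. and Martens, M. (1988). Flows on one-dimensional spaces. *Fund. Math.* **131**, 53-67.

Anosov, D. V. (1982). On generic properties of closed geodesics. *Izv. Akad. Nauk SSSR Ser. Mat.* **46**, 675-709.

Besse, A. L. (1978). *Manifolds All of Whose Geodesics Are Closed*. Springer, Berlin.

Bhattacharya, R. N. (2010). Comment on Huckemann, Hotz and Munk (2010). *Statist. Sinica* **20**.

Bredon, G. E. (1972). *Introduction to Compact Transformation Groups*. Academic Press, New York.

Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* **47**, 3360-3381.

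Eltzner, B., Huckemann, S. and Mardia, K. V. (2018). Torus principal component analysis with applications to RNA structure. *Ann. Appl. Statist.* **12**, 1332-1359.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton.

Federer, H. (1969). *Geometric Measure Theory*. Springer, New York.

Groisser, D., Jung, S. and Schwartzman, A. (2023). A genericity property of Fréchet sample means on Riemannian manifolds. arXiv:2309.13823.

Huckemann, S. (2011). Intrinsic inference on the mean geodesic of planar shapes and tree discrimination by leaf growth. *Ann. Statist.* **39**, 1098-1124.

Huckemann, S. (2012). On the meaning of mean shape: manifold stability, locus and the two sample test. *Ann. Inst. Statist. Math.* **64**, 1227-1259.

Huckemann, S. F. and Eltzner, B. (2018). Backward nested descriptors asymptotics with inference on stem cell differentiation. *Ann. Statist.* **46**, 1994-2019.

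Huckemann, S., Hotz, T. and Munk, A. (2010). Intrinsic shape analysis: geodesic PCA for Riemannian manifolds modulo isometric Lie group actions (with discussion and rejoinder). *Statist. Sinica* **20**, 1-100.

Huckemann, S. F. and Lytchak, A. (2026). Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.

Huckemann, S. and Ziezold, H. (2006). Principal component analysis for Riemannian manifolds, with an application to triangular shape spaces. *Adv. Appl. Probab.* **38**, 299-319.

Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27**, 217-238.

Jensen, R. (1988). The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations. *Arch. Rational Mech. Anal.* **101**, 1-27.

Lytchak, A. and Huckemann, S. F. (2025). Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold. arXiv:2508.00747.

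Lytchak, A. and Thorbergsson, G. (2010). Curvature explosion in quotients and applications. *J. Differential Geom.* **85**, 117-139.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20**, 1514-1533.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Spingarn, J. E. and Rockafellar, R. T. (1979). The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4**, 425-430.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Varberg, D. E. (1966). On differentiable transformations in $R^n$. *Amer. Math. Monthly* **73**, 111-114.
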